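# A Short Proof of the Reduction of Pessimistic to Optimistic Bilevel Tariff Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper revisits the bilevel electricity tariff optimization problem of Kis, Kovács and Mészáros. Their main theorem states that if the feasible price set has a nonempty interior, then the pessimistic optimum can be approached by prices that stay below their upper bounds and leave the consumers a unique optimal answer. A proof of a few lines is given, without any analysis of the order in which consumers load the time periods. Its only lemma says that a small change of a linear objective over a polytope creates no new optimal solutions. The same lemma yields a simpler reduction to the optimistic variant: the consumers' utilities are moved slightly toward the wholesale prices, and one optimistic instance is solved. For a sufficiently small perturbation, the resulting tariff is arbitrarily close to optimal for the pessimistic variant, even if the price set has no interior. An example shows that the last step of the original algorithm can fail when total demand is flexible; the new reduction has no such step.

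**Keywords:** demand response; bilevel optimization; pessimistic variant; perturbation

## 1. Introduction

In bilevel models of demand response, an electricity retailer (the leader) announces a tariff, and its consumers (the followers) schedule their loads optimally. A consumer may be indifferent between schedules that bring very different profits to the retailer. The optimistic variant resolves such ties in the retailer's favor, and the pessimistic variant resolves them against it. The former has a standard mixed-integer formulation, but only the latter gives a guaranteed profit.

Kis, Kovács and Mészáros [1] connected the two variants. Their main theorem [1] (Theorem 5) shows that the leader can remove all ties and move away from the upper price bounds, while losing arbitrarily little of the pessimistic optimum. From this, they derived an algorithm that solves a single optimistic instance [1] (Proposition 6). The proof of the theorem first describes the pessimistic answers by permutations of the time periods. It then follows these permutations, case by case, through two successive perturbations of the prices.

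**Main results.** Firstly, the main theorem of [1] is proved under its original hypotheses, with one perturbation and no case distinction (Theorem 1). The point is that there is no need to determine how a perturbation breaks the ties, because the pessimistic profit already allows for the worst way of breaking them. Secondly, the same observation justifies a reduction to the optimistic variant that has one small parameter and needs no adjustment of the computed prices (Theorem 2). Neither proof uses any result of [1].

**Structure of the paper.** Section 2 discusses related work, and Section 3 recalls the model. Section 4 contains the lemma, from which both theorems are derived in Section 5. Conclusions are drawn in Section 6.

## 2. Literature Review

The tariff optimization problem with multiple followers was shown to be NP-hard by Kovács [2]. No proof of the main theorem of [1] other than the original one is known to the author. However, the ideas used below have well-known precedents.

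The closest precedent for Theorem 1 is the work of von Stengel and Zamir [3] on commitment in bimatrix games, where the leader gives up a small amount in order to induce a reply. They express the leader's guaranteed payoff through full-dimensional best-reply regions and classes of payoff-equivalent replies. Only the local perturbation idea is needed here, without that characterization or a translation into a bimatrix game. Lemma 1 is the standard polyhedral form of the upper semicontinuity in Berge's maximum theorem [4]. Uniqueness of demand at generic prices is also familiar; see, e.g., Baldwin and Klemperer [5].

Theorem 2 specializes a method of Molodtsov, developed by Loridan and Morgan [6]. That method approximates a pessimistic problem by optimistic ones in which a small multiple of the leader's profit is subtracted from the follower's objective. The observation added here is that in the tariff model, this merely changes the utilities, so the result is an instance of the same problem. A similar convex combination is used in contract theory, with the opposite aim of aligning the interests of the two parties [7].

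General reformulations of pessimistic problems were proposed by Zeng [8] and by Stein and Zemkoho [9]. In electricity pricing, Jacquet et al. [10] obtain unique answers by adding a quadratic term to the followers' objectives. These techniques are not required below.

## 3. Problem Definition

The model is that of [1]. There are $T$ time periods and $m$ followers, and $[T]$ stands for $\{1,\dots,T\}$. The leader buys electricity at the wholesale prices $c_t$, and selects a price vector from

$$P:=\Big\{q\in\mathbb R^T:\ \sum_{t=1}^T q_t\le QT,\quad 0\le q_t\le q_t^u\ \text{ for } t\in[T]\Big\},$$

where $Q\ge0$ and $q_t^u\ge0$. As in [1], the lower price bounds are normalized to zero. General lower bounds $q_t^l$ are removed by subtracting $q_t^l$ from all prices, price bounds and utilities of period $t$, and subtracting their average from $Q$.

Follower $i$ has utility $u_{it}$ per unit consumed in period $t$. It maximizes $\sum_t(u_{it}-q_t)x_{it}$ over the polytope

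$$X_i:=\Big\{x_i\in\mathbb R^T:\ D_i^l\le\sum_{t=1}^T x_{it}\le D_i^u,\quad x_{it}^l\le x_{it}\le x_{it}^u\ \text{ for } t\in[T]\Big\},$$

which is assumed to be nonempty, with $x_{it}^l\ge0$. Let $X:=X_1\times\dots\times X_m$. For $w\in\mathbb R^{m\times T}$, write

$$\langle w,x\rangle:=\sum_{i=1}^m\sum_{t=1}^T w_{it}x_{it},\qquad A(w):=\operatorname*{arg\,max}_{x\in X}\ \langle w,x\rangle .$$

In such expressions, the vectors $q$ and $c$ are read as matrices with $m$ identical rows. Since the followers' problems are independent, the set of their optimal answers and the leader's profit are

$$\Omega(q):=A(u-q),\qquad p(q,x):=\langle q-c,x\rangle .$$

The *optimistic variant* maximizes $p(q,x)$ over all pairs with $q\in P$ and $x\in\Omega(q)$. These pairs form a nonempty compact set, so the maximum exists. The *pessimistic variant* asks for

$$S:=\sup_{q\in P}F_p(q),\qquad\text{where}\quad F_p(q):=\min_{x\in\Omega(q)}p(q,x).$$

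A minimizer in the definition of $F_p(q)$ is called a *pessimistic answer*. The value $S$ is finite because $P$ and $X$ are bounded, but it need not be attained.

**Example 1** (Unattained supremum). *Let $m=T=1$, $c_1=0$, $u_{11}=1$ and $q_1^u=Q=2$, and let $D_1^l=x_{11}^l=0$ and $D_1^u=x_{11}^u=1$. The follower buys one unit if $q<1$, buys nothing if $q>1$, and is indifferent if $q=1$. Hence, $F_p(q)=q$ for $q<1$, and $F_p(q)=0$ otherwise. Thus $S=1$, and no price attains it.*

## 4. Preliminaries

Only one fact from linear programming is used: the maximizers of a linear function over a polytope form the convex hull of the maximizing vertices.

**Lemma 1.** *Fix $w\in\mathbb R^{m\times T}$. Then $A(w')\subseteq A(w)$ for all $w'$ sufficiently close to $w$.*

**Proof.** Fix $x\in A(w)$. Every vertex $v$ of $X$ outside $A(w)$ satisfies $\langle w,v\rangle<\langle w,x\rangle$. These finitely many strict inequalities remain valid for all $w'$ near $w$. Hence, every vertex that is optimal for $w'$ belongs to $A(w)$, and so does the convex hull $A(w')$ of these vertices. □

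## 5. Solution of the Pessimistic Variant

Lemma 1 is applied to a change of the prices in Section 5.1, and to a change of the utilities in Section 5.2. The two arguments are independent of each other.

### 5.1. Near-Optimal Prices with a Unique Answer

The following statement contains Theorem 5 of [1], which requires strict inequality only in $\tilde q_t<q_t^u$ and writes $2\epsilon$ for the loss.

**Theorem 1.** *Let $Q$ and all the $q_t^u$ be positive, and let $\epsilon>0$. Then there is a price vector $\tilde q$, with $0<\tilde q_t<q_t^u$ for all $t\in[T]$ and $\sum_t\tilde q_t<QT$, for which the followers have a unique optimal answer $\tilde x$, and $p(\tilde q,\tilde x)>S-\epsilon$.*

**Proof.** Choose $q\in P$ with $F_p(q)>S-\epsilon$.

If follower $i$ has more than one optimal answer to a price vector $q'$, then two distinct vertices $v,v'$ of $X_i$ are optimal, so $q'$ lies on the hyperplane

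$$\sum_{t=1}^T(u_{it}-q'_t)(v_t-v'_t)=0 .$$

There are finitely many such hyperplanes, so they cover no nonempty open set. The convex set $P$ has the interior point $(\delta,\dots,\delta)$ for small $\delta>0$, and is therefore the closure of its interior. Hence, arbitrarily close to $q$, there are interior points $\tilde q$ of $P$ with a unique answer $\tilde x$.

If $\tilde q$ is close enough to $q$, then $\tilde x\in\Omega(q)$ by Lemma 1, and thus

$$p(\tilde q,\tilde x)=p(q,\tilde x)+\langle\tilde q-q,\tilde x\rangle\ \ge\ F_p(q)+\langle\tilde q-q,\tilde x\rangle .$$

Since $X$ is bounded, the right-hand side exceeds $S-\epsilon$ for $\tilde q$ sufficiently close to $q$. □

### 5.2. Reduction to the Optimistic Variant

For $0<\lambda<1$, define the utilities $u_{it}^\lambda:=(1-\lambda)u_{it}+\lambda c_t$. Then

$$\langle u^\lambda-q,x\rangle=(1-\lambda)\langle u-q,x\rangle-\lambda\,p(q,x).\tag{1}$$

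That is, followers with these utilities give a small negative weight to the leader's profit.

> **Algorithm 1.** PERTURBED UTILITIES
>
> 1. Solve the optimistic variant with $u^\lambda$ in place of $u$, keeping all other data. Let $(q^\lambda,x^\lambda)$ be any optimal solution, and let $V_\lambda:=p(q^\lambda,x^\lambda)$.
> 2. Output $q^\lambda$, together with a pessimistic answer to it under the original utilities.

Any exact method for the optimistic variant can be used in Step 1. Step 2 requires two linear programs: one finds the followers' optimum value, and the other minimizes $p(q^\lambda,\cdot)$ over the points of $X$ attaining that value. The leader's profit on the output is $F_p(q^\lambda)$.

The next theorem allows $Q=0$, and also $q_t^u=0$ for some periods.

**Theorem 2.** *For every $\lambda\in(0,1)$,*

$$V_\lambda\le F_p(q^\lambda)\le S .\tag{2}$$

*For every $\epsilon>0$, the inequality $V_\lambda>S-\epsilon$ holds for all sufficiently small $\lambda$. If the supremum $S$ is attained, then $V_\lambda=F_p(q^\lambda)=S$ for all sufficiently small $\lambda$.*

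**Proof.** Let $x\in\Omega(q^\lambda)$. At the prices $q^\lambda$, the answer $x^\lambda$ is optimal for $u^\lambda$, while $x$ is optimal for $u$. By (1), these two facts give, respectively, the two inequalities in

$$\lambda\big(p(q^\lambda,x)-V_\lambda\big)\ \ge\ (1-\lambda)\langle u-q^\lambda,\,x-x^\lambda\rangle\ \ge\ 0 .$$

Hence $F_p(q^\lambda)\ge V_\lambda$, and (2) follows because $q^\lambda\in P$.

Now fix $q\in P$. For all sufficiently small $\lambda$, Lemma 1 gives $A(u^\lambda-q)\subseteq\Omega(q)$. For any $x\in A(u^\lambda-q)$, the pair $(q,x)$ is feasible in Step 1, so

$$V_\lambda\ge p(q,x)\ge F_p(q).$$

The remaining claims follow by choosing $q$ with $F_p(q)>S-\epsilon$, or with $F_p(q)=S$, respectively. □

If a unique answer is also desired and the hypotheses of Theorem 1 hold, then the proof of that theorem can be applied with $q=q^\lambda$.

### 5.3. Comparison with the Original Algorithm

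The algorithm of [1] tightens the price constraints, solves the optimistic variant, and perturbs the prices by powers of a second parameter. Finally, it raises the prices until they are *saturated*, meaning that $q_t=q_t^u$ for some $t$, or $\sum_tq_t=QT$. Proposition 6 of [1] asserts that the output is feasible and nearly optimal, that its answer is pessimistic, and that its prices are saturated.

Algorithm 1 above provides all of these properties except saturation, which cannot be required in general. Indeed, Example 1 satisfies the assumptions of [1], and its only saturated price is $q=2$. This price earns $0$, whereas $S=1$. Hence, Proposition 6 of [1] fails as stated on this instance. So does Proposition 3 of [1], which is the origin of the saturation condition, since the optimistic optimum is $q=x=1$. In contrast, Algorithm 1 returns $q^\lambda=1-\lambda$, with a guaranteed profit of $1-\lambda$.

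If $D_i^l=D_i^u$ for every follower, then saturation can be added at no cost. In that case, raising all prices by the same amount leaves $\Omega(q)$ unchanged and does not decrease the profit. The statement of the main theorem of [1] does not involve saturation, and Theorem 1 establishes it in full.

## 6. Conclusions

The main theorem of [1] follows from two elementary facts: small perturbations create no new optimal answers, and ties occur only on finitely many hyperplanes. The first fact, together with identity (1), also reduces the pessimistic variant to one optimistic instance, up to any prescribed error. By (2), the value of that instance is a profit that the retailer can guarantee against optimally responding consumers, for every $\lambda\in(0,1)$.

The proofs do not use the knapsack structure. They apply unchanged when the $X_i$ are arbitrary nonempty polytopes independent of the prices, provided that the objective functions keep their form. This includes linear battery constraints at the consumers. As with the parameters of the general algorithm in [1], no explicit threshold on $\lambda$ is given for a prescribed accuracy. Its choice in floating-point computations is a topic for future research.
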